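# A short proof that multi-linear representations can be exponentially more compact than Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Roth and Samdani (2009) showed that a distribution written as a multi-linear polynomial can be exponentially smaller than any Bayesian network for it. Their argument goes through conditional probabilities, conditional independence and the moral graph. We prove the lower bound for the same distribution in three sentences, using only that a product is zero exactly when one of its factors is zero. The proof applies unchanged to Markov networks and factor graphs.

**Keywords** Multi-linear polynomials · Bayesian networks · Compactness · Factorization

## 1 Introduction

A Bayesian network (BN) writes a distribution as a product of tables (Pearl 1988). A multi-linear representation (MLR) writes it as a weighted sum of terms, which makes marginals easy to compute. The main representational result of Roth and Samdani (2009), their Theorem 1, is that the sum can also be exponentially shorter than the product. Their example has $n$ Boolean variables and $n$ terms, each a single variable with a positive coefficient.

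In this paper we give a simpler proof of that theorem. We keep the example and show that every BN for it has a node with $n-1$ parents. The proof looks at $n+1$ values of the distribution and asks only which of them are zero. It appears in full in Sect. 3.1. The later sections cover the accompanying claims of the original paper and are not needed for the theorem.

### 1.1 Related work

The only earlier proof of the theorem that we know is the original one. It sums out variables to obtain two marginals and divides them to get a conditional probability. It then uses symmetry to exclude conditional independences, and concludes from their absence that the moral graph is complete. (The printed conditional probability needs a correction, which we give in Sect. 4.) That route can be shortened by looking only at a node without children, but one must still identify the table of that node with a conditional probability and compute it. Our proof removes all these steps. It does not even use that the graph is acyclic or that the tables are normalized.

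Reasoning from the zeros of factors is a known idea. The closest work is by Geiger et al. (2006, Lemma 1), who use it to obtain a necessary condition on the support of a distribution that factorizes. Our key step is a special case of their condition, proved directly. It is also the counterpart of the folklore fact that a disjunction of $n$ variables is not a conjunction of shorter clauses. The lower bound can alternatively be read off a classification of supports by Rauh et al. (2011, Example 21), which rests on their theory of closures of exponential families. Supports are used by de Colnet and Mengel (2021) to separate classes of monotone arithmetic circuits. Our contribution is the observation that the single zero of Roth and Samdani's example already proves their theorem.

Another familiar distribution with no compact factorization is the uniform distribution on vectors of even weight (Poon and Domingos 2011). It does not give a small MLR with positive coefficients. Each term would have to mention every variable, so $2^{n-1}$ terms would be needed.

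## 2 Preliminaries

Let $\mathcal X=\{X_1,\dots,X_n\}$ be Boolean variables. We write $\mathbf 0$ for the all-zero assignment and $e_j$ for the assignment whose only $1$ is in position $j$.

A *term* is a product of literals $x_j$ or $1-x_j$ on distinct variables, and its *size* is the number of its literals. An *MLR* of a distribution $P$ is an expression $P=\sum_{i=1}^t c_ir_i$ with terms $r_i$ and real coefficients $c_i$.

A *factorization* of $P$ is an identity $P=f_1\cdots f_m$ of real functions on $\{0,1\}^n$. Each factor comes with a subset of $\mathcal X$, its *scope*, and depends only on the variables in that subset.

A *BN* for $P$ is a directed acyclic graph on $\mathcal X$, with parent sets $\mathrm{pa}(i)$, together with conditional probability tables $\theta_i$ such that

$$P(x)=\prod_{i=1}^n\theta_i\bigl(x_i\mid x_{\mathrm{pa}(i)}\bigr).\tag{1}$$

This is a factorization in which each scope consists of a node and its parents. The *size* of the BN is its total number of table rows, $\sum_i 2^{|\mathrm{pa}(i)|}$. Its *moral graph* joins two variables whenever they lie in a common scope.

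As in Roth and Samdani (2009), both representations are exact and are over the same variables.

## 3 Representational issues: compactness, independence and validity

We first prove the compactness theorem. We then treat the two other representational claims of the original paper.

### 3.1 Compactness

The example of Roth and Samdani is

$$G(x)=\frac{x_1+\cdots+x_n}{n2^{n-1}}.\tag{2}$$

It is a distribution because it is non-negative and each $x_i$ equals $1$ on $2^{n-1}$ assignments. Take any factorization of $G$.

> Since $G(\mathbf 0)=0$, some factor $f$ has $f(\mathbf 0)=0$. If a variable $X_j$ were outside the scope of $f$, then $f(e_j)=f(\mathbf 0)=0$ and hence $G(e_j)=0$, contrary to (2). So the scope of $f$ contains all $n$ variables.

In a BN, this factor is the table of a node whose parents are all the other variables. We have proved the following.

**Theorem 1** *For every $n\ge1$, the distribution $G$ has an MLR with $n$ terms of size one and positive coefficients, while every factorization of $G$ has a factor with scope $\mathcal X$. In particular, every BN for $G$ has a node with $n-1$ parents, a complete moral graph, and size at least $2^{n-1}$.*

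Markov networks and factor graphs on $\mathcal X$ are also factorizations, with the normalizing constant as a factor of empty scope. They therefore need a table with $2^n$ entries to represent $G$.

### 3.2 Independence

On the way to their theorem, Roth and Samdani state that $G$ satisfies no conditional independence. We did not need this fact, but it also has a short proof, by the standard cross-product test (see Geiger et al. 2006, Sect. 4.1).

**Proposition 1** *Let $A,B,S$ be disjoint sets of indices, with $A$ and $B$ non-empty. Under $G$, for every value $z$ of $X_S$, the vectors $X_A$ and $X_B$ are dependent given $X_S=z$.*

*Proof* Choose $i\in A$ and $j\in B$. Summing (2) over the variables outside $S\cup\{i,j\}$ gives

$$\Pr(X_i=u,\ X_j=v,\ X_S=z)=a+b(u+v),$$

where $a\ge0$ and $b>0$ do not depend on $u$ and $v$. In particular, $X_S=z$ has positive probability. If $X_A$ and $X_B$ were independent given this event, then so would be $X_i$ and $X_j$. This would force $a(a+2b)=(a+b)^2$, that is, $b=0$. □

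The proposition also determines the exact size of every BN for $G$. Number the nodes so that parents precede children. Summing (1) over $x_n,\dots,x_{j+1}$ shows that $X_j$ is independent of its earlier non-parents given its parents. By Proposition 1 it has no earlier non-parents. The size is therefore $\sum_{j=1}^n2^{j-1}=2^n-1$, the largest possible on $n$ Boolean variables.

### 3.3 Validity

The second theorem of Roth and Samdani is separate from compactness, and its proof is already direct. For completeness we give their reduction in condensed form, with no claim of novelty.

**Theorem 2** *It is NP-hard to decide whether a given linear combination of terms takes a negative value on $\{0,1\}^n$.*

*Proof* Satisfiability of a set of clauses with at most three literals each is NP-complete (Cook 1971; Karp 1972). After deleting repeated literals and tautological clauses, we may assume that no clause mentions a variable twice. Let $r_i$ be the product of the negations of the literals in clause $i$. Then $\sum_i r_i(x)$ counts the clauses violated by $x$, so $\sum_i r_i(x)-1$ is negative exactly at the satisfying assignments. □

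## 4 Inference

Theorem 1 gives the consequence for inference drawn in the original paper. Each table of a BN must fit inside a cluster of any jointree for it. For $G$, some cluster thus contains all $n$ variables and has $2^n$ states.

In the MLR, marginals can be computed term by term. If $k$ variables are fixed and $s$ of them equal $1$, the numerator of (2) has average $s+(n-k)/2$ over the $2^{n-k}$ completions. The partial assignment therefore has probability $(2s+n-k)/(n2^k)$. For $k<n$ and $s=x_1+\cdots+x_k$, this yields

$$\Pr(X_n=x_n\mid X_1=x_1,\dots,X_k=x_k)=\frac{2(s+x_n)+n-k-1}{2(2s+n-k)}.$$

This corrects the formula in Sect. 3.1 of Roth and Samdani (2009), whose two values sum to $1/2$ when $n=2$, $k=1$ and $x_1=0$. Their conclusions are unaffected.

## 5 Conclusion

The exponential gap between MLR and BN follows from one zero whose neighbors are all non-zero. A sum of $n$ variables has such a zero, whereas a product can have one only if a single factor reads every variable.

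Like the original theorem, the result concerns networks without hidden variables, and for $G$ this restriction is necessary. Choosing a hidden index $H$ uniformly, setting $X_H=1$ and drawing the other bits uniformly gives a network of size $O(n^2)$ whose marginal on $\mathcal X$ is $G$.

## References

Cook, S. A. (1971). The complexity of theorem-proving procedures. In *STOC 1971* (pp. 151–158).

de Colnet, A., & Mengel, S. (2021). A compilation of succinctness results for arithmetic circuits. In *KR 2021*. arXiv:2110.13014.

Geiger, D., Meek, C., & Sturmfels, B. (2006). On the toric algebra of graphical models. *The Annals of Statistics*, *34*(3), 1463–1492.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of computer computations* (pp. 85–103). New York: Plenum.

Pearl, J. (1988). *Probabilistic reasoning in intelligent systems*. San Mateo: Morgan Kaufmann.

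Poon, H., & Domingos, P. (2011). Sum-product networks: A new deep architecture. In *UAI 2011*. arXiv:1202.3732.

Rauh, J., Kahle, T., & Ay, N. (2011). Support sets in exponential families and oriented matroid theory. *International Journal of Approximate Reasoning*, *52*(5), 613–626. arXiv:0906.5462.

Roth, D., & Samdani, R. (2009). Learning multi-linear representations of distributions for efficient inference. *Machine Learning*, *76*, 195–209.
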